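# Inference for Stationary Random Fields given Poisson Samples without Their Locations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A strictly stationary random field on $\mathbb R^d$, $d\ge2$, continuous in probability, is sampled at the points of an independent stationary Poisson process of known intensity. The locations are not recorded: one observes only the sampled values and the abstract Delaunay graph. We show that the law of these data determines that of the field up to a uniformly random orthogonal transformation, and among ergodic fields up to a fixed one. For ergodic, square integrable fields, the rotation-averaged covariance function can be estimated consistently from a single realization. Distances between sampling points can be estimated from the graph, with mean squared error bounded uniformly in the range $R$, if and only if $d\ge3$. In the plane the optimal mean squared error lies between $c\log R$ and $R^{o(1)}$. For $d\ge3$, a field that is Hölder continuous in mean square can be reconstructed over all of space, up to one isometry, at the usual rate for nearest neighbor interpolation from known locations.

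KEY WORDS AND PHRASES: random field, Poisson samples, Delaunay graph, unknown sampling locations, identifiability, state estimation

---

**1. Introduction.** This paper concerns what can be learned from Poisson samples of a random field when one knows which samples are neighbors, but not where any of them was taken.

Throughout, $d\ge2$ and $Y=(Y(x))_{x\in\mathbb R^d}$ is real-valued, measurable, strictly stationary and continuous in probability. Let $X=(X_v)$ consist of the points of a stationary Poisson process of intensity $\nu$, independent of $Y$, together with a point $X_o=0$. Thus $o$ is a typical sampling point. The Delaunay graph $G$ joins two vertices when their closed Voronoi cells meet. The observation is the isomorphism class of the rooted, marked graph

$$(1.1)\qquad \bar G=\big(G,\ o,\ (Y(X_v))_v\big).$$

It contains no lengths and no directions. We take $\nu=1$ until Section 6. If $\nu$ is unknown, the conclusions hold up to a change of scale.

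On the line $G$ is a path, and (1.1) is the sequence of sampled values up to reversal. These are the "synchronous" data of Shapiro/Silverman (1960) and Masry (1978), and Kingman (1963) showed that the law of the ordered sequence determines that of the process. Karr (1985) proved uniqueness in all dimensions when the locations are observed, and remarked that synchronous data have no meaningful generalization to higher dimensions. We show that (1.1) is such a generalization, and that in two respects it is more informative than its one-dimensional counterpart.

First, when $d\ge2$ certain rare patterns in $G$ indicate, with arbitrarily high confidence, that specified vertices form nearly a prescribed geometric figure. This yields uniqueness and consistent estimators. On the line the graph is independent of the gaps, so there are no such patterns.

Second, the graph nearly determines the locations. Put

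$$(1.2)\qquad \mathcal E_d(R)=\inf_{\hat d}\ R^{-d}\,E\sum_{w:\,|X_w|\le R}\big(\hat d(o,w)-|X_w|\big)^2,$$

where $\hat d$ ranges over functions of the doubly rooted, unmarked graph. On the line this quantity has order $R$. We prove that it is bounded for $d\ge3$, and that for every $\alpha>0$ and large $R$,

$$c\log R\le\mathcal E_2(R)\le R^\alpha .$$

Data of the form (1.1) have been proposed as a model for imaging by DNA sequencing (Hoffecker et al., 2019). Recovery of positions from geometric graphs is studied by Díaz/McDiarmid/Mitsche (2020), Arias-Castro et al. (2021), Dani et al. (2021) and Huang/Jiradilok/Mossel (2024), in regimes where the degrees tend to infinity. Here the mean degree is fixed. A contrast between $d=2$ and $d\ge3$ is familiar from synchronization on a known grid (Abbe et al., 2018) and from corrector estimates in stochastic homogenization (Gloria/Otto, 2011; Dario, 2021; see Armstrong/Venkatraman, 2023, for Poisson point clouds). Those results suggest the behavior of (1.2), but our proofs do not use them.

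Section 2 contains the uniqueness theorem, and Section 3 treats estimation of moments. The upper and lower bounds for (1.2) occupy Sections 4 and 5, and state estimation is considered in Section 6. We do not determine the exact order of $\mathcal E_2$ or a rate of convergence in Section 3, and we make no claim of computational efficiency.

We write $a\lesssim b$ for $a\le Cb$, $B(x,r)$ for a Euclidean ball, $|B|$ for volume and $d_G$ for graph distance. A translation-invariant property of $(X,v)$, indexed by $r$, holds *with overwhelming probability* (w.o.p.) if it fails at $o$ with probability $O(r^{-q})$ for every $q$. By Campbell's formula and the Cauchy–Schwarz inequality, this is equivalent to the same bound for failure, in the stationary process, at some vertex of $B(0,r^b)$, for any fixed $b\ge0$. We use the phrase likewise for events. The Campbell and Mecke formulas can be found in Last/Penrose (2017).

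**2. Uniqueness.** Let $\Theta$ be uniformly distributed on the orthogonal group $O(d)$ and independent of everything else.

(2.1) THEOREM. *Two fields $Y,Y'$ satisfying the assumptions above yield marked graphs with the same law if and only if $Y\circ\Theta$ and $Y'\circ\Theta$ have the same law. If both fields are ergodic, this occurs if and only if $Y'$ has the law of $Y\circ\theta$ for some $\theta\in O(d)$.*

The proof needs a way to measure large distances and a way to magnify small ones. Say that $H(\alpha)$ holds if there are a constant $A$ and, for every large $r$, a function $D_r(v,w)\in[0,r]$ with the following properties. It depends only on the isomorphism class of the graph ball of radius $r(\log r)^A$ about $v$, with $v$ and $w$ distinguished. It equals $r$ when $w$ is outside that ball. Finally, w.o.p. at $v$,

$$(2.2)\qquad \big|D_r(v,w)-\min(|X_v-X_w|,r)\big|\le r^\alpha\quad\text{for all }w.$$

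The first lemma uses standard ideas from first-passage percolation; compare Howard/Newman (2001) and Pimentel (2011).

(2.3) LEMMA. *$H(2/3)$ holds.*

PROOF. We work with the stationary process. Let $T(x,y)$ be the graph distance between the points nearest to $x$ and $y$. Its law depends only on $|x-y|$; let $\mu(|x-y|)$ be a median.

Partition space into cubes of side $\ell=\log r$. In each cube that is empty or has more than $2\ell^d$ points, replace the configuration by a single point. Since $d\ge2$, w.o.p. no cube meeting $B(0,r^2)$ is altered. In the altered configuration, edges have length $O(\ell)$ and adjacency is decided within distance $O(\ell)$. Following the cells that meet a segment, we also get an upper bound on $T$:

$$(2.4)\qquad c|x-y|/\ell-1\le T(x,y)\lesssim \ell^d(1+|x-y|/\ell).$$

Fix $x,y\in B(0,6r)$ and a shortest path between them. If the contents of some cubes are changed, each step of the path near a changed cube can be replaced by $O(\ell^d)$ steps, and a cube affects $O(\ell^d)$ steps. Hence

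$$T(\omega')\le T(\omega)+\sum_{i:\,\omega_i'\ne\omega_i}c_i(\omega),\qquad \sum_i c_i(\omega)^2\le b^2:=C\ell^{5d}r .$$

For a function of independent variables with this property, the convex distance inequality (Talagrand, 1995) bounds the probability of a deviation $t$ from the median by $4e^{-t^2/4b^2}$.

Take $t=r^{0.6}$, apply a union bound over integer points and interpolate by (2.4). For the original process we obtain, w.o.p.,

$$(2.5)\qquad |T(x,y)-\mu(|x-y|)|\le r^{0.61}\quad\text{whenever } |x|\le1,\ |x-y|\le4r .$$

A shortest path from $0$ to a point at distance $s+h\le4r$ passes within $O(\ell)$ of the sphere of radius $s$. Therefore (2.4) and (2.5) imply the deterministic inequality

$$\mu(s+h)-\mu(s)\ge ch/\ell-3r^{0.61}.$$

In the same way, w.o.p. $d_G(v,w)\ge\mu(3r)-2r^{0.61}$ whenever $|X_v|\le1$ and $|X_v-X_w|>4r$. Consequently

$$D_r(v,w)=\inf\{s\in[0,r]:\mu(s)\ge d_G(v,w)-r^{0.61}\},\qquad \inf\emptyset=r,$$

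satisfies (2.2) with $\alpha=2/3$. It equals $r$ when $d_G(v,w)>r\ell^{d+1}$. $\square$

By a *rule* we mean a bounded function $f\ge0$ of a graph ball of fixed radius about $o$, with $Ef>0$. Let $P^f$ be the law of $X$ weighted by $f/Ef$. Call $\lambda$ *accessible* if, for all $b,\varepsilon>0$, there is a rule $f$ such that under $P^f$ the points of $B(0,b)\setminus\{0\}$ are within total variation distance $\varepsilon$ of a Poisson process of intensity $\lambda$.

(2.6) LEMMA. *There is $K>1$ such that $K,K^2,K^3,\dots$ are all accessible.*

The idea is that a few vertices can enclose many others only if a fixed fraction of the volume involved is empty. The enclosed points are then more crowded than usual.

PROOF. Fix integers $k<n$. A *wall* is a connected set $\Sigma$ of $k$ vertices which, together with its neighbors, comprises exactly $n$ vertices. Its *interior* consists of the remaining vertices that lie in finite components of $G\setminus\Sigma$.

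The vertices whose cells meet a sufficiently large sphere about $0$ form a connected set, because $d\ge2$, and $o$ belongs to its interior. We may therefore choose $k,n$ so that walls with nonempty interior occur.

Let $\mathcal S$ be the set of tuples $x=(x_1,\dots,x_n)$ such that, in the Voronoi tessellation of $x$ alone, the cells $C_1,\dots,C_k$ are bounded, their union is connected, and every other cell meets that union. Put

$$\Phi(x)=\bigcup_{i\le k}\ \bigcup_{z\in C_i}B(z,|z-x_i|),$$

with open balls. The condition $|y-z|^2<|x_i-z|^2$ is affine in $z$, so only the vertices $z$ of $C_i$ are needed. Thus $\Phi$ is a union of boundedly many balls. Almost surely, a tuple of Poisson points lists a wall followed by its neighbors exactly when it belongs to $\mathcal S$ and $\Phi(x)$ contains no Poisson point.

Let $\Omega(x)$ be the union of the bounded components of $\mathbb R^d\setminus\bigcup_{i\le k}C_i$, with $\Phi(x)$ removed. The components of $G\setminus\Sigma$ correspond to those of $\mathbb R^d\setminus\bigcup_{i\le k}C_i$. Hence the interior of the wall consists of the other Poisson points in $\Omega(x)$. Set

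$$V=|\Phi|+|\Omega|,\qquad \gamma=|\Omega|/V .$$

Let $\delta=\max_{i\le k}\operatorname{diam}C_i$. The set $\Phi$ contains a ball of radius $\delta/2$, while $x$, $\Phi$ and $\Omega$ lie in a set of diameter $O(k\delta)$. It follows that

$$(2.7)\qquad \gamma\le1-c,\qquad \operatorname{diam}x\lesssim V^{1/d}.$$

By Mecke's formula, walls with exactly $m$ interior vertices occur with intensity proportional to $1_{\mathcal S}(x)\,e^{-V}(\gamma V)^m\,dx$. Given $x$, the interior points are independent and uniform on $\Omega(x)$.

We separate size from shape, as in the Gamma-type theorems of Møller/Zuyev (1996). With $x_1=0$, Lebesgue measure on $\mathcal S$ factors as $V^{n-2}\,dV$ times a measure $\varsigma$ on shapes, and $\varsigma$ is finite by (2.7). Thus $V$ has the Gamma$(m+n-1)$ law, and the shape independently has law proportional to $\gamma^m\,d\varsigma$. Let $\gamma_*$ be the $\varsigma$-essential supremum of $\gamma$. By (2.7) and the choice of $k,n$, we have $0<\gamma_*<1$. As $m\to\infty$, $V/m\to1$ and $\gamma\to\gamma_*$ in probability. Hence

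$$m/|\Omega|\to K:=1/\gamma_*>1 .$$

The cells $C_1,\dots,C_k$ lie in the closure of $\Phi$, so $\partial\Omega$ is contained in boundedly many spheres of radius $O(V^{1/d})$. A uniformly chosen interior point is therefore farther than $b$ from $\partial\Omega$ with probability tending to one. By Poisson approximation of the binomial law, the configuration within distance $b$ of it converges in total variation to a Poisson process of intensity $K$.

Let $f_m$ count the walls whose interior has $m$ vertices and contains $o$. This is an integrable function of the rooted graph. By Mecke's formula, weighting by $f_m$ gives exactly the view from a uniformly chosen interior point just described. By truncation and martingale convergence, $f_m$ is an $L^1$-limit of rules. Thus $K$ is accessible.

Finally, suppose that $\lambda$ is accessible. Since $G$ is invariant under dilation, some rule $f'$ turns intensity $\lambda$ into intensity $K\lambda$ on $B(0,b)$, to within $\varepsilon/2$. Given $\eta>0$, choose $b'>b$ such that, at intensity $\lambda$ and with probability at least $1-\eta$, the configuration in $B(0,b')$ determines $f'$ whatever lies outside. Choose a rule $f$ for $\lambda,b',\eta$. When $\eta$ is small enough, the rule $ff'$ serves for $K\lambda,b,\varepsilon$. $\square$

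(2.8) PROPOSITION. *Let $z_1=0,z_2,\dots,z_k\in\mathbb R^d$. There are rules $f_j$ and probability distributions $\pi_j$ on $k$-tuples of vertices, each determined by and supported in a graph ball of fixed radius about $o$, with the following property. Under $P^{f_j}$, and with $(v_1,\dots,v_k)$ drawn from $\pi_j$,*

$$(X_{v_1},\dots,X_{v_k})\xrightarrow{d}(\Theta z_1,\dots,\Theta z_k)\qquad\text{as } j\to\infty.$$

PROOF. Put $s=K^{j/d}$ and $r=10s(1+\max|z_i|)$, and take $D_r$ from Lemma (2.3). Let $\pi_j$ be uniform on the tuples with $v_1=o$ and

$$\big|D_r(v_i,v_l)/s-|z_i-z_l|\big|\le s^{-1/4}\quad\text{for all }i,l .$$

If there is no such tuple, use $(o,\dots,o)$.

Suppose first that $X$ has intensity $K^j$, and apply (2.2) to $sX$. With probability tending to one, the points nearest the $z_i$ qualify, and every qualifying tuple has mutual distances within $2s^{-1/4}$ of those of $(z_i)$. By Lemma (2.6), the same is true under $P^{f_j}$ for suitable rules $f_j$. The selected tuple thus approaches the $O(d)$-orbit of $(z_i)$. Its law is $O(d)$-invariant, which identifies the limit. $\square$

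PROOF OF THEOREM (2.1). For bounded continuous $h$, the function

$$M(x_1,\dots,x_k)=E\,h(Y(x_1),\dots,Y(x_k))$$

is bounded and continuous. The mean of $h(Y(X_{v_1}),\dots,Y(X_{v_k}))$ under the selection in Proposition (2.8) is determined by the law of $\bar G$. By independence of $X$ and $Y$, it converges to $E\,M(\Theta z_1,\dots,\Theta z_k)$. Hence the law of $\bar G$ determines that of $Y\circ\Theta$. The converse holds because $\Theta X$ has the same law and the same graph as $X$.

Now let $Y,Y'$ be ergodic, with $Y\circ\Theta$ and $Y'\circ\Theta$ equal in law. Spatial averages of $h$ evaluated on translates of $Y\circ\Theta$ converge in probability to $M(\Theta z)$, and similarly for $Y'$. Let $(h,z)$ range over a countable determining family. The sequences $(M(\Theta z))$ and $(M'(\Theta z))$ then have the same law, so their ranges meet. Thus $Y\circ\theta$ and $Y'\circ\theta'$ have the same law for some $\theta,\theta'\in O(d)$. $\square$

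**3. Estimation of the mean and covariance function.** Suppose that $EY(0)^2<\infty$. Let $h$ be continuous on $\mathbb R^k$ with $|h(y)|\lesssim1+|y|^2$, and let $h_j$ be its truncation to $[-j,j]$. Write $f_j(v)$ for the rule of Proposition (2.8) applied with root $v$, and $H_j(v)$ for the corresponding $\pi_j$-average of $h_j$ evaluated at the observed marks. With $W_r=\{o\}\cup\{v:D_r(o,v)<r/2\}$, define

$$(3.1)\qquad \hat M_{r,j}=\frac{1}{(Ef_j)\,\#W_r}\sum_{v\in W_r}f_j(v)H_j(v).$$

This estimator uses a finite part of one realization of $\bar G$.

(3.2) THEOREM. *There is a sequence $j(r)\to\infty$, not depending on the law of $Y$, such that for every ergodic, square integrable $Y$,*

$$\hat M_{r,j(r)}\to E\,h(Y(\Theta z_1),\dots,Y(\Theta z_k))\quad\text{in probability}.$$

*In particular, the mean and the rotation average of the covariance function at any given lag can be estimated consistently.*

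PROOF. Let $Q_j$ be the law of the selected tuple in Proposition (2.8). Put $B=B(0,r/2)$ and

$$F_j(x)=\int h_j(Y(x+y_1),\dots,Y(x+y_k))\,Q_j(dy).$$

We claim that for fixed $j$, uniformly in the law of $Y$,

$$(3.3)\qquad \hat M_{r,j}-|B|^{-1}\int_BF_j(x)\,dx\to0\quad\text{in probability}.$$

The summands in (3.1) are bounded. By Lemma (2.3), we may replace $W_r$ by the vertices in $B$ and $\#W_r$ by $|B|$. Computing each summand from the points within distance $b$ of $X_v$ changes an expected fraction of terms that tends to zero as $b\to\infty$. After this change, the added point at $0$ affects $O(1)$ terms, and the sum has variance $O(|B|)$ conditionally on $Y$. Campbell's formula identifies the limiting conditional mean and gives (3.3).

Choose $j(r)\to\infty$ slowly enough that (3.3) persists. Let

$$F(x)=\int_{O(d)} h(Y(x+\theta z_1),\dots,Y(x+\theta z_k))\,d\theta .$$

Proposition (2.8), continuity in probability and uniform integrability of the variables $Y(x)^2$ give $E|F_j(0)-F(0)|\to0$. The mean ergodic theorem for $F$ completes the proof. $\square$

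**4. Estimation of the sampling locations.** In this section and the next, the marks play no role.

(4.1) THEOREM.

*a) For $d\ge2$, $H(\alpha)$ holds for every $\alpha>0$.*

*b) For $d\ge3$ there is an isometry-invariant function $\rho(X,v)\in[0,\infty]$, with $E\rho(X,o)^q<\infty$ for every $q$, having the following property. Let $X,X'$ be configurations for which $\rho$ is finite at every vertex, and identify their vertices by any isomorphism of their Delaunay graphs. Then there is a single isometry $g$ of $\mathbb R^d$ such that*

$$(4.2)\qquad |X_v-gX'_v|\le\rho(X,v)+\rho(X',v)\quad\text{for all }v.$$

We improve the exponent $\alpha$ repeatedly. If two configurations share a graph, the strain that carries one to the other is, to first order, the difference between their errors in estimating distances. Each of these errors is a local function of a single configuration, so its fluctuations average out.

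Fix $\alpha\le2/3$ for which $H(\alpha)$ holds, with constant $A$. Let $\varphi$ be a smooth radial probability density supported in $B(0,1/8)$, and let $\varphi_s(x)=s^{-d}\varphi(x/s)$. For large $R$ put $r=R^{9/10}$ and

$$k_w(z)=\nabla_z\varphi_r(X_w-z),\qquad \zeta(w,w')=|X_w-X_{w'}|^2-D_r(w,w')^2,$$

$$Z(z)=-\tfrac12\sum_{w,w'}k_w(z)\,k_{w'}(z)^{T}\,\zeta(w,w').$$

Call $X$ *$R$-regular at $v$* if the following hold, with $\mathbb B=B(X_v,20R)$.

(i) Inequality (2.2) holds for both $D_r$ and $D_{100R}$ at every vertex in $\mathbb B$.

(ii) For $z\in\mathbb B$, $s\in[r,20R]$ and every 1-Lipschitz $\psi$ supported in $B(0,1)$,

$$\Big|s^{-d}\sum_w\psi\big((X_w-z)/s\big)-\int\psi\Big|\le C_0r^{-1/3}.$$

(iii) For $z\in\mathbb B$ and $s\in[r,R]$,

$$\|\varphi_s*Z(z)-b_rI\|\le r^{\alpha-1}(r/s)^{d/2}(\log R)^{A'}.$$

These conditions are invariant under isometries.

(4.3) LEMMA. *The deterministic numbers $C_0,A',b_r$ can be chosen so that $R$-regularity holds w.o.p.*

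PROOF. We work with the stationary process on $B(0,50R)$. Condition (i) follows from $H(\alpha)$. For (ii), w.o.p. every cube in a grid of side $r^{2/3}$ has count within a factor $1\pm r^{-1/3}$ of its volume. Together, (i) and (ii) give $\|Z(z)\|\le C_1r^{\alpha-1}$.

Let $L=r(\log r)^{A+2}$. Define $Z^\circ(z)$ by computing $Z(z)$ from the points in $B(z,L)$ alone, and replacing the result by zero if its norm exceeds $C_1r^{\alpha-1}$. As in Lemma (2.3), w.o.p. edges have length $O(\log r)$ and adjacency is decided within that distance. Hence w.o.p. $Z^\circ=Z$ throughout $B(0,30R)$.

The matrix field $Z^\circ$ is stationary and $O(d)$-covariant in law. Its mean is therefore a multiple of the identity, which we call $b_rI$.

For $s\ge L$, split the integral $\varphi_s*(Z^\circ-b_rI)(z)$ over cubes of side $2L$. This gives $O((s/L)^d)$ centered terms, each $O(r^{\alpha-1}(L/s)^d)$, which fall into $2^d$ families of independent variables. By Hoeffding's inequality, the sum is $O(r^{\alpha-1}(L/s)^{d/2}\log R)$ w.o.p. For $s<L$ that bound is trivial. A net of polynomial size makes it uniform in $z$ and $s$. $\square$

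For a vector field $U$, write $e(U)=\frac12(\nabla U+\nabla U^T)$.

(4.4) LEMMA. *Let $R$ be large, and let $X,X'$ both be $R$-regular at $v$. Suppose that their graph balls of radius $R(\log R)^{A+1}$ about $v$ are identified by an isomorphism fixing $v$. Then $X'$ can be moved by an isometry so that $X'_v=X_v$ and the quantities*

$$u_w=X'_w-X_w,\qquad U(z)=\sum_w\varphi_r(X_w-z)\,u_w$$

*have the following properties.*

*a) $|u_w|\lesssim R^\alpha$ whenever $X_w$ or $X'_w$ lies in $B(X_v,10R)$.*

*b) $|U(X_w)-u_w|\lesssim R^{0.9\alpha}$ whenever $X_w\in B(X_v,8R)$.*

*c) For $z\in B(X_v,8R)$ and $s\in[r,R]$,*

$$\|\varphi_s*e(U)(z)\|\lesssim\sigma(s):=r^{\alpha-1}(r/s)^{d/2}(\log R)^{A'}+R^{\alpha-6/5}+R^{2\alpha-9/5},$$

*and also $\|e(U)(z)\|\lesssim\sigma(r)$.*

PROOF. We first recall trilateration. Suppose that a labeled set lies within $O(s)$ of one of its points $x$, and contains a point within $s/(10d)$ of each $x+se_i$. Suppose that a second set has the same mutual distances up to $\delta\ll s$. Then an isometry carries the second set to within $O(\delta)$ of the first, exactly at $x$.

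Indeed, take the points corresponding to $x$ as origins, and let $P,P'$ have the $d$ reference points as columns. Then $P^TP=P'^TP'+O(s\delta)$, so after an orthogonal map $P'=P+O(\delta)$. For any other corresponding points, $P^Ty=P'^Ty'+O(s\delta)$ gives $y'=y+O(\delta)$.

By (i), a vertex within $15R$ of $v$ in either configuration is within $16R$ of it in the other. For such vertices, the graph balls defining $D_r$ and $D_{100R}$ lie inside the identified ball, so these functions agree in $X$ and $X'$. Condition (ii) supplies reference points, and trilateration with $D_{100R}$ proves a).

Trilateration with $D_r$ shows that on $B(X_w,r/4)$ the displacement $u$ is within $O(r^\alpha)$ of an affine function. That function is $O(R^\alpha)$ at the reference points, and hence on the whole ball. By (ii) and the symmetry of $\varphi$, its weighted sum differs from its value at $X_w$ by $O(r^{-1/3}R^\alpha)$. This proves b).

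For c), fix $z\in B(X_v,9R)$ and put $p_w=X_w-z$. We evaluate

$$J=-\tfrac12\sum_{w,w'}k_wk_{w'}^T\big(|X'_w-X'_{w'}|^2-|X_w-X_{w'}|^2\big)$$

in two ways. Condition (ii) gives

$$\sum|k_w|\lesssim r^{-1},\qquad \Big|\sum k_w\Big|\lesssim r^{-4/3},\qquad \sum k_wp_w^T=I+O(r^{-1/3}).$$

The parenthesis in $J$ equals $2(p_w-p_{w'})\cdot(u_w-u_{w'})+|u_w-u_{w'}|^2$. The mixed terms $p_w\cdot u_{w'}$ and $p_{w'}\cdot u_w$ produce $\nabla U$ and its transpose. The other two linear terms contain the factor $\sum k_w$. Thus

$$(4.5)\qquad J=2e(U)(z)+O(r^{-4/3}R^\alpha+r^{-2}R^{2\alpha}).$$

The parenthesis also equals $\zeta'(w,w')-\zeta(w,w')$, where primes refer to $X'$. For the pairs concerned, $|\zeta'|\lesssim r^{1+\alpha}$. By a), $\sum|k_w-k'_w|\lesssim r^{-2}R^\alpha$. Therefore

$$(4.6)\qquad J=Z'(z)-Z(z)+O(r^{\alpha-2}R^\alpha).$$

Compare (4.5) with (4.6), convolve with $\varphi_s$ and apply (iii) to both configurations. The terms $b_rI$ cancel, and the first bound in c) follows. The second follows from $\|Z\|+\|Z'\|\lesssim r^{\alpha-1}$. $\square$

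We also need the following estimate for a smooth vector field $V$:

$$(4.7)\qquad |\varphi_s*V(x)-V(x)|\lesssim s\sup_{B(x,s)}\|e(V)\|.$$

To prove it, write $\varphi_s-\delta_0=\Delta\Psi$, where $\Psi$ is radial, is supported in $B(0,s)$ and satisfies $|\nabla\Psi(y)|\lesssim|y|^{1-d}$. Then use the identity $\Delta V=2\operatorname{div}e(V)-\nabla\operatorname{tr}e(V)$ and integrate by parts once.

PROOF OF THEOREM (4.1). a) By Lemma (2.3), it suffices to show that $H(\alpha)$ implies $H(0.95\alpha)$ for $\alpha\le2/3$.

In the setting of Lemma (4.4), put $U_0=U$ and $U_j=\varphi_{2^jr}*U_{j-1}$ for $1\le j\le n$, where $R/2<2^nr\le R$. Convolutions commute, so $\|e(U_j)\|\lesssim\sigma(2^jr)$ on $B(X_v,7R)$. Because $d\ge2$ and $\alpha\le2/3$,

$$s\,\sigma(s)\lesssim R^{0.9\alpha}(\log R)^{A'},\qquad r\le s\le R.$$

Summing (4.7) over $j$ gives $|U_n-U|\lesssim R^{0.9\alpha}(\log R)^{A'+1}$ on $B(X_v,2R)$.

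Let $y=X_w-X_v$ with $r/2\le|y|\le2R$. Integration of $e(U_n)$ along the segment gives

$$\big|(U_n(X_w)-U_n(X_v))\cdot y/|y|\big|\lesssim R\,\sigma(R/2).$$

Moreover,

$$|X'_w-X'_v|-|y|=(u_w-u_v)\cdot y/|y|+O(R^{2\alpha}/r).$$

These estimates and Lemma (4.4b) show that, for large $R$,

$$(4.8)\qquad \big|\min(|X'_w-X'_v|,R)-\min(|X_w-X_v|,R)\big|\le R^{0.95\alpha}.$$

When $|y|<r/2$ or $|y|>2R$, (4.8) follows directly from (i).

Now define the new function $D_R(v,w)$. If the doubly rooted graph ball of radius $R(\log R)^{A+1}$ occurs in some configuration that is $R$-regular at $v$, choose one such configuration $X'$ and use $\min(|X'_w-X'_v|,R)$. In all other cases, including when $w$ is outside the ball, use $R$. Lemma (4.3), condition (i) and (4.8) establish $H(0.95\alpha)$.

b) Take $\alpha=1/1000$ and a large constant $R_0$. Let $R(X,v)$ be the least power of two, at least $R_0$, such that $X$ is $R$-regular at $v$ for that and every larger power of two. By Lemma (4.3), $R(X,o)$ has moments of all orders. We prove (4.2) with $\rho=CR(X,v)$.

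Fix $v$, and let $R$ run through the powers of two from $R_*=\max(R(X,v),R(X',v))$ onward. Let $O_R$ be the linear part of the isometry in Lemma (4.4), so that

$$u_w=O_R(X'_w-X'_v)-(X_w-X_v).$$

Comparison at reference points gives $\|O_R-O_{2R}\|\lesssim R^{\alpha-1}$. Hence $O_R$ converges to an orthogonal matrix $O_\infty$, and $\|O_R-O_\infty\|\lesssim R^{\alpha-1}$. With $\xi_w=X_w-O_\infty X'_w$, we have on $B(X_v,10R)$

$$(4.9)\qquad \xi_w-\xi_v=-u_w+(O_R-O_\infty)(X'_w-X'_v)=O(R^\alpha).$$

Let $a_R(w)$ be the probability weights proportional to $\varphi_R(X_w-X_v)$, and put $t_R=\sum_wa_R(w)\xi_w$. We show that $t_R$ converges.

Take $s=R^{0.98}$ and $V=\varphi_s*U$. Since $d\ge3$, we have $(r/s)^{d/2}\le R^{-0.12}$, and therefore $R\sigma(s)\lesssim R^{-0.01}$. By (4.7),

$$|(\varphi_R-\varphi_{2R})*V(X_v)|\lesssim R^{-0.01}.$$

The kernel $\varphi_R*\varphi_s*\varphi_r$ differs from $\varphi_R$ by $O(sR^{-d-1})$, and $\sum_w\varphi_R(X_w-X_v)=1+O(R^{-0.3})$. The same is true with $2R$ in place of $R$. As $|u_w|\lesssim R^\alpha$, it follows that

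$$\Big|\sum_w(a_R(w)-a_{2R}(w))\,u_w\Big|\lesssim R^{-0.01}.$$

By (ii) and Lemma (4.4a),

$$\Big|\sum_w(a_R(w)-a_{2R}(w))(X'_w-X'_v)\Big|\lesssim R^{0.7}.$$

Thus (4.9) yields $|t_R-t_{2R}|\lesssim R^{-0.01}$. The limit $t$ exists, and $|t-\xi_v|\lesssim R_*^\alpha$.

It remains to check that $O_\infty$ and $t$ do not depend on $v$. By (4.9), $X_w-O_\infty X'_w=o(|X_w|)$ as $|X_w|\to\infty$, and this determines $O_\infty$. For two fixed choices of $v$, the weights $a_R$ differ by $O(1/R)$ in $\ell^1$. By (4.9), the corresponding values of $t_R$ then differ by $O(R^{\alpha-1})$. Hence $gx=O_\infty x+t$ satisfies (4.2). $\square$

(4.10) COROLLARY. *If $d\ge3$, there is a function $\hat d$ of the doubly rooted graph such that, almost surely,*

$$\big|\hat d(v,w)-|X_v-X_w|\big|\le\rho(X,v)+\rho(X,w)\quad\text{for all }v,w,$$

*and $\mathcal E_d(R)$ is bounded for $R\ge1$. If $d=2$, then $\mathcal E_2(R)\le R^\alpha$ for every $\alpha>0$ and all large $R$.*

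PROOF. For $d\ge3$, let $\hat d(v,w)$ be the supremum of

$$|X'_v-X'_w|-\rho(X',v)-\rho(X',w)$$

over all realizations $X'$ of $G$ with $\rho$ finite everywhere. As a supremum over the fibers of a Borel set, it is universally measurable. The choice $X'=X$ gives the required lower bound on $\hat d$, and (4.2) gives the upper bound. The bound on $\mathcal E_d$ follows from Campbell's formula and the Cauchy–Schwarz inequality. For $d=2$, use $D_R$ from Theorem (4.1a). $\square$

**5. The planar case.** The restriction to $d\ge3$ in Corollary (4.10) cannot be removed.

(5.1) THEOREM. *There is $c>0$ such that $\mathcal E_2(R)\ge c\log R$ for all large $R$.*

We apply the argument of the van Trees inequality (Gill/Levit, 1995) to a deformation that preserves the graph. The logarithmic profile is that of Mermin–Wagner arguments. Moving nearly constrained groups of points together is an idea used for hard disks by Richthammer (2016).

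PROOF. *Localization of degeneracies.* Fix a large $K$. Call $z$ *blocked* if it lies in a closed disk whose interior is free of points, and which either has radius $K$, or has smaller radius and four points on its boundary. Every point of an empty disk with four boundary points is then blocked, whatever the radius.

Let $\kappa(z)$ be the infimum of those $\eta$ for which $z$ can be made blocked by moving each point at most $\eta$. This function is 1-Lipschitz in $z$, and also in the configuration for the supremum norm. Put $\omega=\min(1,\kappa/\varepsilon)$.

Call a square in a grid of side $K$ *bad* if $\kappa<2\varepsilon$ somewhere in it. For $\varepsilon<1$, this event depends on a bounded number of squares, uniformly in $K$. Its probability can be made arbitrarily small by taking first $K$ large and then $\varepsilon$ small, since exact cocircularity has probability zero. Fix $K,\varepsilon$ so that, by the usual counting argument, connected clusters of bad squares have exponential tails.

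Let $\Lambda(z)$ be $10K$ plus the largest diameter of such a cluster meeting $B(z,K)$. Its moments are bounded uniformly in $z$, even if three arbitrary points are added to the process.

*The deformation.* Let $\psi^2$ be a probability density, with $\psi$ smooth and supported in $B(3Re_1,R)$, such that $\psi^2\lesssim R^{-2}$ and $\int|\nabla\psi|^2\lesssim R^{-2}$. Add to $X$ an independent point $x_0$ with this density. Let $h\in[0,4R]$ be any function of the resulting graph, rooted at $0$ and $x_0$. By Mecke's formula, it suffices to prove

$$(5.2)\qquad E(h-|x_0|)^2\ge c\log R .$$

Condition on the configuration outside the disk $\mathbb D=B(3Re_1,2R)$ and on the number $n$ of Poisson points inside it. These points $x_1,\dots,x_n$ are independent and uniform. Integrals below are over $\mathbb D^{n+1}$, with Lebesgue measure normalized in $x_1,\dots,x_n$.

Define $t(y)=1$ for $|y|\le1$ and $t(y)=0$ for $|y|\ge R/2$. In between, let $t(y)=1-\log|y|/\log(R/2)$. For $0<\theta<1$, let $C_\theta(z)$ be the component of $\{\omega<\theta\}$ containing $z$, or $\{z\}$ if there is none. Set

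$$a(z)=\int_0^1\inf_{y\in C_\theta(z)}t(y-x_0)\,d\theta,\qquad V_i=a(x_i)\,e_1\quad(0\le i\le n).$$

Then $0\le a(z)\le t(z-x_0)$, and $a$ is constant on every empty disk with four boundary points.

Move $z$ and all the $x_i$ by at most a small $\eta$. Each old set $C_\theta(z)$ is contained in the new set at level $\theta+2\eta/\varepsilon$, unless the old set is $\{z\}$, in which case the new one contains the displaced point. Shifting the variable of integration, we see that $a(z)$ changes by at most a constant times

$$\eta\,\big(\sup|\nabla t|+\operatorname{osc}t\big),$$

where the supremum and the oscillation are over $B(z-x_0,\Lambda(z))$. Thus $V=(V_i)$ is Lipschitz. Almost everywhere, the gradient in all the variables satisfies

$$(5.3)\qquad |\nabla V_i|\lesssim\frac{\Lambda(x_i)^2}{(1+|x_i-x_0|)\log R}\,1\{|x_i-x_0|\le R/2\}.$$

Also $1-a(x_0)\lesssim\Lambda(x_0)/\log R$.

The flow of the Lipschitz field $\psi(x_0)^2V$ preserves $\mathbb D^{n+1}$, because points near $\partial\mathbb D$ do not move. Coincident points have equal velocities, so distinct points stay distinct. If four given points lie on an empty circle, all points on that circle have the same velocity. The field is therefore tangent, in both directions, to the relatively closed set of such configurations. By the Nagumo–Brezis criterion (Brezis, 1970), that set is invariant for positive and negative times, and so is its complement.

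Hence the labeled Delaunay graph, and with it $h$, is constant along almost every trajectory. Differentiating the change of variables formula gives

$$(5.4)\qquad \int h\,\operatorname{div}(\psi^2V)=0 .$$

*The information inequality.* By (5.4) and integration by parts,

$$(5.5)\qquad \int(h-|x_0|)\operatorname{div}(\psi^2V)=\int\psi^2\,a(x_0)\,\frac{x_0\cdot e_1}{|x_0|}.$$

For large $R$, the expectation of the right-hand side is at least $1/4$.

Put $W=\psi V$, so that $\operatorname{div}(\psi^2V)=\psi\,(\operatorname{div}W+V_0\cdot\nabla\psi)$. Each $W_i$ vanishes when $x_i$ is near $\partial\mathbb D$. Two integrations by parts, justified by smoothing, give

$$\int(\operatorname{div}W)^2=\int\operatorname{tr}\big((\nabla W)^2\big)\le2\int\Big(\psi^2\sum_i|\nabla V_i|^2+|\nabla\psi|^2\sum_i|V_i|^2\Big).$$

By (5.3) and Mecke's formula, the first term on the right has expectation $O(1/\log R)$. The second has expectation

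$$O\Big(R^{-2}\Big(1+\int t^2\Big)\Big)=O\big((\log R)^{-2}\big).$$

Taking expectations in (5.5) and applying the Cauchy–Schwarz inequality, we obtain $1/16\lesssim E(h-|x_0|)^2/\log R$. This is (5.2). $\square$

**6. State estimation.** We return to a general intensity $\nu$. Given $(G,o)$, draw labeled locations $\hat X=(\hat X_v)$ from the conditional law of $X$, independently of the true locations and of $Y$. This requires no knowledge of the law of the field. Let $v(x)$ be the vertex for which $\hat X_v$ is nearest to $x$, and use its observed mark as the state estimator:

$$(6.1)\qquad \hat Y(x)=Y(X_{v(x)}).$$

(6.2) PROPOSITION. *Let $d\ge3$, and suppose that $E(Y(x)-Y(0))^2\le L|x|^{2\beta}$ for all $x$, where $0<\beta\le1$. Then there is an isometry $g$, depending only on $(X,\hat X)$, such that almost surely*

$$\limsup_{s\to\infty}\frac1{|B(0,s)|}\int_{B(0,s)}E\big[(\hat Y(x)-Y(gx))^2\,\big|\,X,\hat X\big]\,dx\le C_d\,L\,\nu^{-2\beta/d}.$$

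PROOF. By scaling, we may take $\nu=1$. The configurations $X$ and $\hat X$ have the same law and the same graph, so Theorem (4.1b) provides $g$. Let $\delta_v$ be the diameter of the Voronoi cell of $\hat X_v$. For $x$ in that cell,

$$|X_v-gx|\le\delta_v+\rho(X,v)+\rho(\hat X,v).$$

Hence the integral of $|X_{v(x)}-gx|^2$ over the cell is at most a constant times

$$1+\delta_v^{2d+4}+\rho(X,v)^4+\rho(\hat X,v)^4 .$$

All these quantities have finite moments at a typical vertex. By the Borel–Cantelli lemma, for large $s$ every cell meeting $B(0,s)$ has $\hat X_v\in B(0,2s)$ and $X_v\in B(0,3s)$. The ergodic theorem, applied separately to $X$ and to $\hat X$, now bounds the upper limit of the spatial average of $|X_{v(x)}-gx|^2$ by a constant. Since $Y$ is independent of $(X,\hat X)$, the result follows from Jensen's inequality. $\square$

The rate $\nu^{-2\beta/d}$ is the one that nearest neighbor interpolation attains under the same hypothesis when the locations are known.

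---

**References**

ABBE, E., MASSOULIÉ, L., MONTANARI, A., SLY, A., and SRIVASTAVA, N. (2018). Group synchronization on grids. *Math. Stat. Learn.* 1 227–256.

ARIAS-CASTRO, E., CHANNAROND, A., PELLETIER, B., and VERZELEN, N. (2021). On the estimation of latent distances using graph distances. *Electron. J. Statist.* 15 722–747.

ARMSTRONG, S., and VENKATRAMAN, R. (2023). Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. Preprint.

BREZIS, H. (1970). On a characterization of flow-invariant sets. *Comm. Pure Appl. Math.* 23 261–263.

DANI, V., DÍAZ, J., HAYES, T. P., and MOORE, C. (2021). Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier. arXiv:2107.14323.

DARIO, P. (2021). Optimal corrector estimates on percolation cluster. *Ann. Appl. Probab.* 31 377–431.

DÍAZ, J., McDIARMID, C., and MITSCHE, D. (2020). Learning random points from geometric graphs or orderings. *Random Structures Algorithms* 57 339–370.

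GILL, R. D., and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 59–79.

GLORIA, A., and OTTO, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* 39 779–856.

HOFFECKER, I. T., YANG, Y., BERNARDINELLI, G., ORPONEN, P., and HÖGBERG, B. (2019). A computational framework for DNA sequencing microscopy. *Proc. Natl. Acad. Sci. USA* 116 19282–19287.

HOWARD, C. D., and NEWMAN, C. M. (2001). Geodesics and spanning trees for Euclidean first-passage percolation. *Ann. Probab.* 29 577–623.

HUANG, H., JIRADILOK, P., and MOSSEL, E. (2024). Reconstructing the geometry of random geometric graphs. arXiv:2402.09591.

KARR, A. F. (1985). Inference for stationary random fields given Poisson samples. Technical Report 422, Department of Mathematical Sciences, The Johns Hopkins University.

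KINGMAN, J. F. C. (1963). Poisson counts for random sequences of events. *Ann. Math. Statist.* 34 1217–1232.

LAST, G., and PENROSE, M. (2017). *Lectures on the Poisson Process*. (Cambridge University Press, Cambridge).

MASRY, E. (1978). Poisson sampling and spectral estimation of continuous-time processes. *IEEE Trans. Inform. Theory* IT-24 173–183.

MØLLER, J., and ZUYEV, S. (1996). Gamma-type results and other related properties of Poisson processes. *Adv. Appl. Prob.* 28 662–673.

PIMENTEL, L. P. R. (2011). Asymptotics for first-passage times on Delaunay triangulations. *Combin. Probab. Comput.* 20 435–453.

RICHTHAMMER, T. (2016). Lower bound on the mean square displacement of particles in the hard disk model. *Comm. Math. Phys.* 345 1077–1099.

SHAPIRO, H. S., and SILVERMAN, R. A. (1960). Alias-free sampling of random noise. *J. SIAM* 8 225–248.

TALAGRAND, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81 73–205.
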